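\documentclass[a4paper,10pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\ALCQI}{\mathcal{ALCQI}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\named}[1]{\emph{\textbf{(#1)}}}

\begin{document}

\title{The Cost of Ramsey's Rule in\\ Description Logic $\ALCQI$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
For satisfiability in $\ALCQI$ w.r.t.\ general axioms, instances of Ramsey's
rule are shown to eliminate inverse roles at polynomial cost when numbers are
written in unary. When numbers are written in binary, there are problems of size
$N$ for which every elimination that only adds valid axioms has size
$2^{\Omega(\sqrt N)}$.
\end{abstract}

\section{Motivation and Brief Introduction}

A simple way to remove inverse roles from a description logic is to treat $R$ and
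$R^-$ as unrelated names, and to add valid axioms that make up for the lost
connection. In $\mathcal{ALCI}$, a few instances of the converse axiom, or of
\emph{Ramsey's rule}, are enough \cite{DG96,CDR98,DHW07}. Ding \cite{Din07}
begins his procedure for $\ALCQI$ by noting that this rule handles
$\mathcal{ALCFI}$ and $\mathcal{ALCOI}$, but has no evident counterpart for
qualified number restrictions. He turns instead to \emph{cut formulae} and
\emph{fine-tuning}, which lowers the numbers at a node according to the fillers
that hold at its predecessor. His stated bound does not depend on how numbers are
coded.

We ask whether this rewriting of numbers can be avoided. \emph{Can added axioms
alone make $R$ and $R^-$ independent, and how large must they be?} The answer
depends on the coding. Let $n$ bound the numbers in a problem, and let $\lambda$
be the number of its modal constraints.

\begin{itemize}
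\item Ramsey's rule does work. At most $4n^2\lambda^3$ instances, for Boolean
combinations of fillers, always suffice. They can be merged into one nested
instance per role, of size polynomial in $n$ and the size of the problem
(Theorem~\ref{thm:upper}).
\item For binary numbers, no choice of valid axioms has polynomial cost. There are
problems with general axioms, of size $O(\log^2 n)$, for which the added axioms
must contain more than $n^{1/7}$ distinct modal constraints, whatever their form
and depth (Theorem~\ref{thm:lower}).
\item For instances built from Boolean combinations of fillers, the exponent $2$
is exact. Some problems of size $O(\log^2 n)$ need $\Omega(n^2/\log n)$ of them
(Theorem~\ref{thm:square}).
\end{itemize}

The lower bounds use no complexity-theoretic assumption. The following
definitions make the question precise.

\begin{definition} \named{Concepts}
A \emph{role} $S$ is a role name $R$ or its inverse $R^-$, where $(R^-)^-=R$.
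Concepts are built from concept names $A$ and integers $k\ge0$ by
\[
C,D ::= \top \mid A \mid \neg C \mid C\sqcap D \mid C\sqcup D \mid
\exists^{\ge k}S.C \mid \exists^{\le k}S.C .
\]
The last two forms are \emph{modal constraints}, with \emph{$S$-filler} $C$. A
concept without modal constraints is \emph{propositional}. We write $\exists S.C$
for $\exists^{\ge1}S.C$, $\forall S.C$ for $\exists^{\le0}S.\neg C$, and
$\exists^{=k}S.C$ for $\exists^{\ge k}S.C\sqcap\exists^{\le k}S.C$.
\end{definition}

\begin{definition} \named{Free and Standard Semantics}
A \emph{free interpretation} $\I$ has a non-empty domain, a subset $A^\I$ for each
concept name, and an arbitrary binary relation $S^\I$ for each role. Boolean
operators have their usual meaning. The constraint $\exists^{\ge k}S.C$
(resp.\ $\exists^{\le k}S.C$) holds at $x$ if at least (resp.\ at most) $k$
$S$-successors of $x$ satisfy $C$. We call $\I$ \emph{standard} if $(R^-)^\I$ is
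the converse of $R^\I$ for every $R$. A concept is \emph{valid} if it holds at
every element of every standard interpretation.
\end{definition}

\begin{definition} \named{Problems and Decoupling}
A \emph{problem} is a pair $P=(E,G)$ of concepts. In a \emph{model} of $P$, the
concept $E$ holds somewhere and the general axiom $G$ holds everywhere. A finite
set $\K$ of valid concepts \emph{decouples} $P$ if the following are equivalent:
\begin{itemize}
\item $P$ has a standard model;
\item $P$ has a free model in which all members of $\K$ hold everywhere.
\end{itemize}
\end{definition}

The first condition is $\ALCQI$ satisfiability. The second is an
$\mathcal{ALCQ}$ problem in which $R^-$ is just another role name.

\section{Preliminaries and Notations}

We write $[m]=\{1,\dots,m\}$. In the size $|P|$ of a problem, each name counts as
one symbol and numbers are in binary. The \emph{depth} of a concept is the nesting
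depth of its modal constraints. Inside a general axiom, $C\sqsubseteq D$ stands
for $\neg C\sqcup D$.

\subsection{Ramsey Axioms}

Ramsey's rule passes from the general axiom $C\sqcup\forall S.D$ to
$D\sqcup\forall S^-.C$. Applied to the tautology $\exists S.C\sqcup\forall S.\neg C$,
it yields the following valid concept.

\begin{definition} \named{Ramsey Axiom}
For a role $S$ and a concept $C$, let
\[
\rho(S,C) \;:=\; \neg C\sqcup\forall S^-.\exists S.C .
\]
\end{definition}

Conversely, in any free interpretation where $\rho(S,\neg D)$ and
$C\sqcup\forall S.D$ hold everywhere, so does $D\sqcup\forall S^-.C$. We therefore
identify instances of the rule with Ramsey axioms.

\subsection{Weighted Structures}

\begin{definition} \named{Weighted Structure}
A \emph{weighted structure} consists of a finite non-empty set $V$ of vertices, a
set of concept names at each vertex, and integer weights $w_S(u,v)\ge0$ for each
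role $S$. Concepts are evaluated by counting $v$ as $w_S(u,v)$ many $S$-successors
of $u$. A pair with $w_S(u,v)>0$ is an \emph{$S$-arc}. The structure is
\emph{symmetric} if the reverse of every $S$-arc is an $S^-$-arc. The two weights
need not be equal.
\end{definition}

\begin{lemma}\label{lem:weights} \named{Realization}
(a) If $E$ holds at some vertex of a weighted structure and $G$ holds at all
vertices, then $(E,G)$ has a free model. (b) Every valid concept holds at every
vertex of a symmetric weighted structure.
\end{lemma}

\begin{proof}
(a) Let $M\ge1$ bound the weights. On the domain $V\times[M]$, give $(u,i)$ the
concept names of $u$ and the $S$-successors $(v,l)$ with $l\le w_S(u,v)$. By
induction, $(u,i)$ and $u$ satisfy the same concepts.

(b) Grow a tree of copies of vertices, starting from a copy of the given vertex.
Each copy of $u$ receives $w_S(u,v)$ copies of $v$ as $S$-children. There is one
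exception: if it is itself an $S^-$-child of a copy of $v$, it receives only
$w_S(u,v)-1$ of them. This number is non-negative by symmetry. Read the tree as a
standard interpretation. Counting its parent, every copy of $u$ has exactly
$w_S(u,v)$ copies of $v$ as $S$-successors. By induction it satisfies the same
concepts as $u$. \qed
\end{proof}

\subsection{Unique Disjointness}

A \emph{rectangle} is a product $\X\times\Y$ of two families of subsets of $[m]$.
We use two published facts.

\begin{lemma}\label{lem:kw} \named{Kaibel--Weltge}
A rectangle that contains no pair $(a,b)$ with $|a\cap b|=1$ contains at most
$2^m$ pairs with $a\cap b=\emptyset$ \emph{\cite[proof of Theorem~1]{KW15}}.
\end{lemma}

\begin{lemma}\label{lem:raz} \named{Razborov}
There are constants $\kappa\ge1$ and $\varepsilon>0$ with the following property.
Let $m=4\ell-1$. For $i=0,1$, let $\mu_i$ be the uniform distribution on the pairs
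$(a,b)$ of $\ell$-subsets of $[m]$ with $|a\cap b|=i$. Then every rectangle
satisfies
\[
\mu_0(\X\times\Y)\le\kappa\bigl(\mu_1(\X\times\Y)+2^{-\varepsilon m}\bigr).
\]
\emph{(See \cite{Raz92}, or \cite[Lemma~4]{BFPS}.)}
\end{lemma}

\section{The Reduction for $\ALCQI$}

Let $P$ contain $\lambda\ge1$ distinct modal constraints, with numbers at most
$n$, where $n\ge1$. Let $q$ be the least power of two above $n\lambda$, so that
$q\le2n\lambda$.

Fix a role $S$, and list the $S$-fillers of $P$ as $F_1,\dots,F_l$. For an element
$x$ of a free interpretation $\I$, record which of them hold at $x$ in the
polynomial
\[
f^S_x(\xi)=\sum_{i\,:\,x\in F_i^\I}\xi^{\,i-1}
\]
over the field $\mathbb F_q$. This is the information that a \emph{cut-set}
carries in \cite{Din07}.

For $\alpha,\beta\in\mathbb F_q$, the equation $f^S_x(\alpha)=\beta$ can be
written out in a basis of $\mathbb F_q$ over $\mathbb F_2$. It becomes $\log_2q$
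parity conditions on the truth values of the $F_i$. A parity of at most $\lambda$
arguments has a formula of size $O(\lambda^2)$. Hence the equation is expressed by
a Boolean combination $H^S_{\alpha,\beta}$ of fillers, with $O(\lambda^2\log q)$
occurrences of them.

\begin{definition} \named{The Added Axioms}
The set $\K_P$ consists of the axioms
\[
\rho\bigl(S,\;F\sqcap H^S_{\alpha,\beta}\bigr)
\]
for all roles $S$, all $S$-fillers $F$ of $P$, and all $\alpha,\beta\in\mathbb F_q$.
\end{definition}

The reduction leaves $E$ and $G$ unchanged, adds $\K_P$ to the general axiom, and
passes the result to any procedure for $\mathcal{ALCQ}$.

\section{Correctness}

\subsection{Completeness}

\begin{lemma}\label{lem:compl} \named{Completeness}
Every standard model of $P$ is a free model of $P$ in which $\K_P$ holds
everywhere.
\end{lemma}

\begin{proof}
Standard interpretations are free, and Ramsey axioms are valid. \qed
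\end{proof}

\subsection{Soundness}

In a free model, $y$ may be an $S^-$-successor of $x$ although $x$ is not an
$S$-successor of $y$. The next lemma shows that $y$ then either has a successor
that $x$ can replace, or has so many successors that one more does no harm.

\begin{lemma}\label{lem:twin} \named{Replacement}
Let $\K_P$ hold everywhere in a free interpretation $\I$, and let
$(x,y)\in(S^-)^\I$. Suppose that no $S$-successor $z$ of $y$ has $f^S_z=f^S_x$.
Then, for every $S$-filler $F$ of $P$ that holds at $x$, the element $y$ has more
than $n$ $S$-successors in $F^\I$.
\end{lemma}

\begin{proof}
Suppose it has at most $n$. For each such successor $z$, the polynomial
$f^S_x-f^S_z$ is non-zero and has degree below $\lambda$. Together these
polynomials have fewer than $q$ roots. Choose $\alpha$ that is a root of none of
them, and put $\beta=f^S_x(\alpha)$. Then $F\sqcap H^S_{\alpha,\beta}$ holds at
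$x$ but at no $S$-successor of $y$. So an axiom of $\K_P$ fails at $x$, a
contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:sound} \named{Soundness}
If $P$ has a free model $\I$ in which $\K_P$ holds everywhere, then $P$ has a
standard model.
\end{lemma}

\begin{proof}
We build a tree and then compare it with $\I$.

(1) Each node has an \emph{origin} in $\I$ and carries the concept names of its
origin. The origin of the root satisfies $E$. For each role $S$, a node with
origin $y$ receives one $S$-child for each $S$-successor of $y$, with that
successor as origin. There is one exception. Suppose the node is an $S^-$-child of
a node with origin $x$, and some $S$-successor $z$ of $y$ has $f^S_z=f^S_x$. Then
the $S$-child for one such $z$ is omitted.

Read the tree as a standard interpretation. The $S$-successors of a node are its
$S$-children, together with its parent if the node is an $S^-$-child.

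(2) We show by induction that each subconcept of $P$ has the same truth value at
a node as at its origin. Only a modal constraint, on a role $S$ with filler $F$,
needs an argument. Let the node have origin $y$. If it is not an $S^-$-child, its
$S$-successors correspond bijectively to those of $y$. Otherwise let $x$ be the
origin of its parent.
\begin{itemize}
\item If a child with origin $z$ was omitted, the parent takes its place. Since
$x$ and $z$ agree on $F$, the count is unchanged.
\item If none was omitted, the parent is an extra successor. It is counted only if
$F$ holds at $x$. In that case the count at $y$ already exceeds $n$, by
Lemma~\ref{lem:twin}. Raising it changes no constraint whose number is at most $n$.
\end{itemize}
Thus $E$ holds at the root and $G$ holds at every node. \qed
\end{proof}

\section{Complexity}

\subsection{The Upper Bound}

\begin{lemma}\label{lem:merge} \named{Merging}
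Fix a role $S$. Put $\widehat C=C\sqcap\exists S^-.\forall S.\neg C$ and
\[
C*D=\widehat C\sqcup\bigl(\widehat D\sqcap\forall S^-.\forall S.\neg\widehat C\bigr).
\]
If $\rho(S,C*D)$ holds everywhere in a free interpretation, then so do $\rho(S,C)$
and $\rho(S,D)$.
\end{lemma}

\begin{proof}
The concept $\widehat C$ holds exactly where $\rho(S,C)$ fails. Suppose that $x$
satisfies the second disjunct of $C*D$. Then some $S^-$-successor of $x$ has no
$S$-successor in $D$ and none in $\widehat C$. It therefore has none in $C*D$,
which contradicts $\rho(S,C*D)$ at $x$. So the second disjunct is empty, and $C*D$
has the same extension as $\widehat C$.

If $x$ satisfies $\widehat C$, then some $S^-$-successor of $x$ has no
$S$-successor in $C$, and hence none in $C*D$. This is again a contradiction, so
$\widehat C$ is empty. The second disjunct now has the same extension as
$\widehat D$, so $\widehat D$ is empty too. \qed
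\end{proof}

\begin{theorem}\label{thm:upper}
Let $P$ be an $\ALCQI$ problem with $\lambda\ge1$ modal constraints and numbers at
most $n$, where $n\ge1$. Then $P$ is decoupled by at most $4n^2\lambda^3$ Ramsey
axioms for Boolean combinations of its fillers. It is also decoupled by a set
with at most one Ramsey axiom $\rho(S,C_S)$ for each role $S$. Both sets can be
computed in time polynomial in $n$ and $|P|$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:compl} and \ref{lem:sound}, $\K_P$ decouples $P$. It has at
most $\lambda q^2\le4n^2\lambda^3$ members, each computable in polynomial time.
For the second claim, merge the $r$ axioms for a role $S$ by
Lemma~\ref{lem:merge}, along a balanced binary tree. The concept $C*D$ contains
four copies of $C$ and two of $D$. So the merged axiom is larger than the largest
original one by a factor of $O(r^{\log_26})$. \qed
\end{proof}

\subsection{A Family of Unsatisfiable Problems}

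Both lower bounds use problems $P(m,n)$, where $m\ge2$ and $n\ge1$. They have one
role name $R$ and concept names $A_1,\dots,A_m,B_1,\dots,B_m$. The \emph{label} of
an element is the set of indices $i$ for which it satisfies $A_i$. Its
\emph{layer} is the number in $\{0,\dots,L\}$, with $L=2^m-1$, whose bits are
given by the $B_l$. We use the following propositional abbreviations.
\begin{itemize}
\item $\mathit{First}$, $\mathit{Inner}$ and $\mathit{Last}$ say that the layer is
$0$, strictly between $0$ and $L$, and $L$, respectively.
\item $Z_j$ says that the layer is congruent to $j$ modulo $4$.
\item $B_l^+$ says that bit $l$ of the layer plus one is set.
\end{itemize}
Let $S_j=R$ for even $j$ and $S_j=R^-$ for odd $j$. For an element in layer $j$,
its $S_j$-successors in $Z_{j-1}$ are its \emph{left neighbours}, and those in
$Z_{j+1}$ are its \emph{right neighbours}. Put
\[
E=\mathit{First}\sqcap\neg A_1\sqcap\dots\sqcap\neg A_m\sqcap\exists R.Z_1 ,
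\]
and let $G$ be the conjunction of the inclusions in Fig-1.

\begin{center}
\begin{tabular}{ll}\hline
(G1)\quad & $A_i\sqcap A_{i'}\sqsubseteq\forall R.\neg(A_i\sqcap A_{i'})$\\[2pt]
(G2) & $Z_h\sqcap\neg\mathit{Last}\sqcap B_l^+\sqsubseteq
        \forall S_h.(\neg Z_{h+1}\sqcup B_l)$\\
     & $Z_h\sqcap\neg\mathit{Last}\sqcap\neg B_l^+\sqsubseteq
        \forall S_h.(\neg Z_{h+1}\sqcup\neg B_l)$\\[2pt]
(G3) & $Z_h\sqcap\mathit{Inner}\sqsubseteq
        \exists^{=n}S_h.Z_{h-1}\sqcap\exists^{=n}S_h.Z_{h+1}$\\[2pt]
(G4) & $Z_h\sqcap\mathit{Inner}\sqcap A_i\sqsubseteq
        \exists^{=n}S_h.\bigl((Z_{h-1}\sqcap\neg A_i)\sqcup(Z_{h+1}\sqcap A_i)\bigr)$\\[2pt]
(G5) & $\mathit{Last}\sqsubseteq\bigsqcup_{i\in[m]}(A_i\sqcap\forall R^-.A_i)$\\ \hline
\end{tabular}

\smallskip
Fig-1. The axioms of $P(m,n)$, for $i,i',l\in[m]$, $i\ne i'$ and $0\le h\le3$
\end{center}

By (G1), the labels of $R$-related elements share at most one index. By (G2), a
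right neighbour of an element in layer $j<L$ lies in layer $j+1$. By (G3), an
inner element has $n$ neighbours on each side. Given this, (G4) says that for each
$i$ in its label it has equally many left and right neighbours in $A_i$.

The problem has size $O(m^2+m\log n)$ and $O(m^2)$ modal constraints. All its
fillers are propositional.

\begin{lemma}\label{lem:unsat} \named{Unsatisfiability}
$P(m,n)$ has no standard model.
\end{lemma}

\begin{proof}
Suppose it has one. We construct $x_0,\dots,x_L$ such that $x_j$ lies in layer
$j$, each element is a right neighbour of the previous one, and consecutive labels
are disjoint. The concept $E$ and (G2) provide $x_0$ and $x_1$.

Let $0<j<L$ and let $b$ be the label of $x_j$. Since the model is standard,
$x_{j-1}$ is a left neighbour of $x_j$, and every neighbour of $x_j$ has at most
one index from $b$. By (G3) and (G4), equally many left and right neighbours have
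no index from $b$. The element $x_{j-1}$ is such a left neighbour. So there is
such a right neighbour $x_{j+1}$, and it lies in layer $j+1$ by (G2).

Finally, $L$ is odd, so $x_{L-1}$ is an $R^-$-successor of $x_L$. Their labels are
disjoint, which contradicts (G5). \qed
\end{proof}

In the weighted structures below, a vertex is given a layer and a label, and
satisfies no concept names other than those they determine. Every arc leaving
layer $j$ carries the role $S_j$ and ends in layer $j-1$ or $j+1$. We therefore
omit the roles. Such a structure is symmetric exactly when the reverse of each
arc is an arc.

\subsection{The Lower Bound for Valid Axioms}

The proof of Lemma~\ref{lem:unsat} follows a path of disjoint labels through all
layers. We shall hide such a path among arcs whose labels share exactly one index,
so that a small set of axioms cannot detect it. The path can then be cut off
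unnoticed.

Let $n$ be sufficiently large, and put
\[
m=\lfloor\log_4n\rfloor,\qquad s=\lfloor n^{1/7}\rfloor .
\]
Choose a prime $p$ with $12ms<p\le24ms$, and put $Q=2^mp^2$. We have
$s^22^m=O(2^{11m/7})$ and $2^{11}<3^7$. Hence, for large $n$,
\begin{equation}\label{eq:par}
2s+1<L,\qquad 2mQ\le n,\qquad 12s^22^m<3^m-2^{m+1}+1 .
\end{equation}

Let $\K$ be a finite set of valid concepts in which at most $s$ distinct modal
constraints occur, counting nested ones. Its members have depth at most $s$.
Rewriting $\exists^{\le k}$ as $\neg\exists^{\ge k+1}$, we may assume that all
these constraints have the form $\exists^{\ge k}S.D$.

\begin{definition} \named{The Base Structure}
The vertices of $\W$ are the triples $(j,b,t)$ with $0\le j\le L$,
$\emptyset\ne b\subseteq[m]$ and $0\le t<p$, subject to $|b|=1$ when $j=L$. Such a
vertex has layer $j$ and label $b$. There is an arc from one vertex to another
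exactly when their layers differ by one and their labels share exactly one index.
Arcs leaving layers $0$ and $L$ have weight $1$.

Fix $0<j<L$ and a label $b$, and let $i_0=\min b$. For $i\in b$ and $\sigma=\pm1$,
the \emph{class} $\Gamma_{i,\sigma}$ consists of the vertices in layer $j+\sigma$
whose label meets $b$ in exactly $\{i\}$. Its \emph{anchor} is
$c_{i,\sigma}=(j+\sigma,\{i\},0)$. Introduce the parameters
\[
M_{i,\sigma}\quad(i\in b,\ \sigma=\pm1),\qquad U_i\quad(i\in b\setminus\{i_0\}),
\]
and list them as $\theta_1,\dots,\theta_e$, where $e<3m$. Put
\[
N_i=Q+U_i\quad(i\ne i_0),\qquad N_{i_0}=n-\sum_{i\in b\setminus\{i_0\}}N_i .
\]
At the vertex $(j,b,t)$, the parameter $\theta_l$ takes the value in $[p]$ that is
congruent to $t^l$ modulo $p$. The arcs from this vertex into $\Gamma_{i,\sigma}$
have weight $M_{i,\sigma}$, except that the arc to the anchor has weight
\[
N_i-(|\Gamma_{i,\sigma}|-1)\,M_{i,\sigma}.
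\]
\end{definition}

A class has at most $2^{m-1}p$ members, and $N_i\ge Q$ for every $i\in b$ by
(\ref{eq:par}). So every arc from an inner vertex to one of its anchors has weight
at least $Q/2\ge2$. In particular, all the declared arcs have positive weight and
$\W$ is symmetric.

The axiom $G$ holds everywhere in $\W$. Indeed, (G1) and (G2) follow from the
choice of arcs. Both $\Gamma_{i,-1}$ and $\Gamma_{i,1}$ receive total weight
$N_i$, and $\sum_{i\in b}N_i=n$, which gives (G3) and (G4). Finally, (G5) holds
because labels in layer $L$ are singletons.

Write $D(v)\in\{0,1\}$ for the truth value of $D$ at $v$ \emph{in the fixed
structure $\W$}. Keep $j$ and $b$ fixed as above, and put
$\gamma_i=D(c_{i,-1})+D(c_{i,1})$. The number of $S_j$-successors of $(j,b,t)$
that satisfy $D$ is the value, at the parameters of that vertex, of
\begin{equation}\label{eq:form}
\varphi_D(\theta)=\sum_{i\in b}N_i\gamma_i
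+\sum_{i,\sigma}M_{i,\sigma}\sum_{v\in\Gamma_{i,\sigma}}
\bigl(D(v)-D(c_{i,\sigma})\bigr).
\end{equation}
This is an affine form in $\theta$ with integer coefficients. The coefficients may
depend on $j$ and $b$, but \emph{they do not depend on $t$}, however deeply $D$ is
nested.

\begin{lemma}\label{lem:quiet} \named{Quiet Vertices}
Fix $0<j<L$ and a non-empty label $b$.

(a) If $\varphi_D$ is constant, then $D(v)+D(v')=\gamma_{i_0}$ for all $i\in b$,
$v\in\Gamma_{i,-1}$ and $v'\in\Gamma_{i,1}$.

(b) There is a vertex $v(j,b)=(j,b,t)$ with the following property. For every
constraint $\exists^{\ge k}S_j.D$ in $\K$ whose form $\varphi_D$ is not constant,
the value of $\varphi_D$ at this vertex lies outside $\{k-2,k-1,k,k+1\}$.
\end{lemma}

\begin{proof}
(a) The coefficient of $M_{i,\sigma}$ in (\ref{eq:form}) is a sum whose terms are
all non-negative or all non-positive. It vanishes only if $D$ is constant on
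$\Gamma_{i,\sigma}$. The coefficient of $U_i$ is $\gamma_i-\gamma_{i_0}$. The claim
follows.

(b) Let $\varphi_D$ be non-constant and let $k'$ be an integer. Divide
$\varphi_D-k'$ by the greatest common divisor of all its coefficients, including
the constant term. The resulting form is non-zero modulo $p$. Substituting $t^l$
for $\theta_l$ gives a non-zero polynomial over $\mathbb F_p$ of degree below
$3m$. So $\varphi_D$ takes the value $k'$ for fewer than $3m$ choices of $t$.
Altogether, at most $4\cdot3m\cdot s<p$ choices are excluded. \qed
\end{proof}

For $2\le j\le2s$, a filler $D$ occurring in $\K$, and a non-empty label $a$,
define
\[
g_{j,D}(a)=D(v(j-1,a))+D(v(j+1,a))\in\{0,1,2\}.
\]
Both layers are inner by (\ref{eq:par}), so the two vertices exist.

\begin{lemma}\label{lem:pair} \named{A Hidden Pair}
There are disjoint non-empty labels $a$ and $b$ such that, for all $j$ and $D$ as
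above and all $\gamma\in\{0,1,2\}$:
\begin{itemize}
\item if $g_{j,D}(z)=\gamma$ for every $z$ with $|z\cap b|=1$, then
$g_{j,D}(a)=\gamma$;
\item the same holds with $a$ and $b$ exchanged.
\end{itemize}
\end{lemma}

\begin{proof}
For each $j$, $D$ and $\gamma$, consider the rectangle of non-empty labels
\[
\{a: g_{j,D}(a)\ne\gamma\}\times
\{b: g_{j,D}(z)=\gamma\text{ whenever }|z\cap b|=1\},
\]
together with its transpose. This gives at most $12s^2$ rectangles. None of them
contains a pair with $|a\cap b|=1$. By Lemma~\ref{lem:kw}, they cover at most
$12s^22^m$ disjoint pairs. There are $3^m-2^{m+1}+1$ ordered pairs of disjoint
non-empty labels. By (\ref{eq:par}), one of them is not covered. \qed
\end{proof}

\begin{lemma}\label{lem:free} \named{A Free Model}
$P(m,n)$ has a free model in which $\K$ holds everywhere.
\end{lemma}

\begin{proof}
We modify $\W$, check $E$ and $G$, and then check $\K$ separately in the high and
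the low layers.

(1) Take $a$ and $b$ from Lemma~\ref{lem:pair}. Put $a_j=a$ for odd $j$ and
$a_j=b$ for even $j$, and let $v_j=v(j,a_j)$ for $1\le j\le2s+1$. Obtain $\W'$
from $\W$ as follows.
\begin{itemize}
\item Add a vertex $v_0$ with layer $0$ and empty label, and an arc of weight $1$
from $v_0$ to $v_1$.
\item For $1\le j\le2s$, add arcs of weight $1$ from $v_j$ to $v_{j-1}$ and to
$v_{j+1}$. Lower by $1$ the weights from $v_j$ to its two anchors $c_{i_0,-1}$ and
$c_{i_0,1}$, where $i_0=\min a_j$.
\end{itemize}
The added arcs are new, since they join disjoint labels. The lowered weights stay
positive. The only arc of $\W'$ without a reverse leads from $v_{2s}$ to
$v_{2s+1}$.

(2) The concept $E$ holds at $v_0$. The new arcs respect (G1) and (G2). Each
modified inner vertex has, on each side, traded one neighbour in $A_{i_0}$ for one
whose label is disjoint from its own. This preserves (G3) and (G4). Arcs leaving
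layer $L$ are unchanged. As the fillers of $G$ are propositional, $G$ holds
everywhere in $\W'$.

(3) We claim that a subconcept of $\K$ of depth $d$ has the same truth value in
$\W$ and $\W'$ at every vertex in a layer above $d$. The proof is by structural
induction, and only a modal constraint $\exists^{\ge k}S.D$ needs attention. Let
it have depth $d\ge1$, and let $u$ lie in layer $j>d$. The successors of $u$ lie
in layers above $d-1$, where $D$ is unchanged by induction.

The count at $u$ can therefore change only if $S=S_j$ and $u=v_j$ with
$2\le j\le2s$. In that case it changes by
\[
g_{j,D}(a_{j+1})-\gamma_{i_0},
\]
where $\gamma_{i_0}$ and $\varphi_D$ refer to the pair $(j,a_j)$. This change has
absolute value at most $2$. There are two cases.
\begin{itemize}
\item If $\varphi_D$ is not constant, Lemma~\ref{lem:quiet}(b) shows that the count
in $\W$ is at least $k+2$ or at most $k-3$. The truth value is unaffected.
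\item If $\varphi_D$ is constant, Lemma~\ref{lem:quiet}(a) gives
$g_{j,D}(z)=\gamma_{i_0}$ for every $z$ with $|z\cap a_j|=1$. By
Lemma~\ref{lem:pair}, $g_{j,D}(a_{j+1})=\gamma_{i_0}$, and the change is zero.
\end{itemize}
This proves the claim. By Lemma~\ref{lem:weights}(b), $\K$ holds everywhere in
$\W$. Hence it holds in $\W'$ in all layers above $s$.

(4) Obtain $\W''$ from $\W'$ by adding an arc of weight $1$ from $v_{2s+1}$ to
$v_{2s}$. This structure is symmetric, so $\K$ holds everywhere in it.\footnote{It
violates $G$, which does not matter here.} At a vertex in a layer at most $s$, a
concept of depth at most $s$ depends only on arcs that leave layers below $2s$.
These arcs and their weights are the same in $\W'$ and $\W''$. So $\K$ also holds
in $\W'$ in all layers up to $s$.

Now apply Lemma~\ref{lem:weights}(a) to $\W'$, with the members of $\K$ conjoined
to $G$. \qed
\end{proof}

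\begin{theorem}\label{thm:lower}
For every sufficiently large $n$, the problem $P(\lfloor\log_4n\rfloor,n)$ has
size $N=O(\log^2n)$, and every set of valid concepts that decouples it contains
more than $n^{1/7}=2^{\Omega(\sqrt N)}$ distinct modal constraints as subconcepts.
\end{theorem}

\begin{proof}
A set with at most $s$ modal constraints admits a free model by
Lemma~\ref{lem:free}. There is no standard model by Lemma~\ref{lem:unsat}. \qed
\end{proof}

The added axioms may use any names, numbers and nesting. Since only distinct
modal constraints are counted, the bound is unaffected by sharing subconcepts
through acyclic abbreviations.

\subsection{The Lower Bound for Propositional Instances}

Take $\kappa$ and $\varepsilon$ from Lemma~\ref{lem:raz}. For large $n$, now let
$m=4\ell-1$ be the least number of this form with $2^{-\varepsilon m}\le n^{-3}$.
Then $m=O(\log n)$.

\begin{lemma}\label{lem:pierce} \named{Piercing}
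Let $n$ be sufficiently large, and let $\X_1,\dots,\X_r$ be families of
$\ell$-subsets of $[m]$, where $r\le n^2/(100\kappa\ln n)$. Then there are
$\ell$-sets $a,b,z_1,\dots,z_n$, with repetitions allowed among the $z_l$, such
that $a\cap b=\emptyset$, $|z_l\cap b|=1$ for all $l$, and every $\X_i$ that
contains $a$ contains some $z_l$.
\end{lemma}

\begin{proof}
Let $\nu_b$ be the uniform distribution on the $\ell$-sets $z$ with $|z\cap b|=1$.
For $\eta\ge0$, the rectangle $\X_i\times\{b:\nu_b(\X_i)\le\eta\}$ has
$\mu_1$-measure at most $\eta$. So Lemma~\ref{lem:raz} gives, for $(a,b)$ drawn
from $\mu_0$,
\begin{equation}\label{eq:light}
\Pr\bigl[a\in\X_i\text{ and }\nu_b(\X_i)\le\eta\bigr]\le\kappa(\eta+n^{-3}).
\end{equation}
Put $\delta=6(\ln n)/n$. Call $\X_i$ \emph{light} if it contains $a$ and
$\nu_b(\X_i)\le\delta$.

By (\ref{eq:light}) with $\eta=0$, the probability that some light family has
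$\nu_b$-measure zero is at most $1/n$. By (\ref{eq:light}) with $\eta=\delta$, the
expected number of light families is at most $0.06n+1/n$. By Markov's inequality,
the probability of more than $n/2$ light families is below $1/2$. Fix $(a,b)$ for
which neither event occurs. From each light family, choose a member $z$ with
$|z\cap b|=1$.

Next draw $\lfloor n/2\rfloor$ sets independently from $\nu_b$. They all miss a
given family of measure above $\delta$ with probability at most
$e^{-\delta\lfloor n/2\rfloor}\le n^{-2}$. As $r<n^2$, some outcome meets every
such family. We have chosen at most $n$ sets in total, and we repeat one of them
to obtain exactly $n$. \qed
\end{proof}

\begin{theorem}\label{thm:square}
For every sufficiently large $n$ there is $m=O(\log n)$ such that every set of
Ramsey axioms $\rho(S,C)$ with propositional $C$ that decouples $P(m,n)$ has
$\Omega(n^2/\log n)$ members. On the other hand, $O(n^2\log^6n)$ such axioms
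suffice.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}, since $\lambda=O(m^2)$ and all fillers
are propositional. For the lower bound, let $\K$ consist of at most
$n^2/(100\kappa\ln n)$ such axioms. For each $\rho(R,C)\in\K$, let $\X_C$ be the
family of $\ell$-sets $z$ such that $C$ holds at a vertex with layer $1$ and label
$z$. Apply Lemma~\ref{lem:pierce} to these families.

Place a vertex $y_j$ with label $b$ in each even layer $j$. Place vertices
$u_{j,1},\dots,u_{j,n}$ with labels $z_1,\dots,z_n$ in each odd layer $j$. Join all
vertices of consecutive layers by arcs in both directions. Arcs leaving even
layers have weight $1$, and arcs leaving odd layers have weight $n$. Labels on an
arc share exactly one index, and every inner vertex sees the same $n$ labels,
counted with weights, on both sides. So $G$ holds everywhere.

Add a vertex $v_0$ with layer $0$ and empty label, and a vertex $v_1$ with layer
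$1$ and label $a$. Add an arc of weight $1$ from $v_0$ to $v_1$, and arcs of
weight $n$ from $v_1$ to $v_0$ and to $y_2$. Then $E$ holds at $v_0$. The axiom
$G$ still holds everywhere, since neither $v_0$ nor $y_2$ has an index from $a$.

A Ramsey axiom can fail only along an arc that has no reverse. The only such arc
is the $R^-$-arc from $v_1$ to $y_2$, and it concerns only the axioms $\rho(R,C)$.
If $C$ holds at $v_1$, then $a\in\X_C$, so some $z_l$ lies in $\X_C$. Then
$u_{1,l}$ is an $R$-successor of $y_2$ that satisfies $C$. Hence $\K$ holds
everywhere. By Lemmas~\ref{lem:weights}(a) and \ref{lem:unsat}, it does not
decouple $P(m,n)$. \qed
\end{proof}

\section{Summary and Related Work}

Removing converse by adding instances of its axiom goes back to De~Giacomo
\cite{DG96}, for propositional dynamic logic. Calvanese, De~Giacomo and Rosati
\cite{CDR98} give polynomial encodings from $\mathcal{ALCFI}$ to $\mathcal{ALCI}$
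and from there to $\mathcal{ALC}$. Ding, Haarslev and Wu \cite{DHW07} give another
mapping from $\mathcal{ALCI}$ to $\mathcal{ALC}$, using Ramsey's rule. These are
the closest earlier results that we know. Theorem~\ref{thm:upper} extends the
method to qualified number restrictions. We know of no earlier lower bound for it.

Satisfiability in $\ALCQI$ is ExpTime-complete even with binary numbers
\cite{Tob01}, and tableau procedures based on integer programming are described in
\cite{Din07,Ngu12}. Polynomial reductions to $\mathcal{ALC}$ therefore exist; see
also Kazakov's explicit elimination of number restrictions from a guarded logic
\cite{Kaz04}. Theorem~\ref{thm:lower} does not apply to reductions that rewrite
the problem or constrain new symbols by non-valid axioms. It does apply to the cut
formulae of \cite{Din07}, which are valid, and to every valid strengthening of
them. With binary numbers, no polynomial-size set of valid axioms can in general
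take over the work of fine-tuning.

Several tools come from elsewhere. The concepts $H^S_{\alpha,\beta}$ implement the
superimposed codes of Kautz and Singleton \cite{KS64}. Lemma~\ref{lem:pierce} is
an analogue, restricted to sets $z_l$ that meet a common set $b$ once, of the
nearly quadratic lower bound for such codes \cite{DR82}. The tree in
Lemma~\ref{lem:weights}(b) is the covering tree of an edge-indexed graph
\cite{Bas93}, and its subtraction of one is the same as in fine-tuning. Powers
modulo a prime as points in general position are an idea of Erd\H{o}s, recorded in
\cite{Rot51}. The use of unique disjointness against systems of linear
inequalities is taken from the theory of extended formulations \cite{FMP12,KW15}.

To sum up, we have shown (1) that Ramsey's rule eliminates inverse roles from
$\ALCQI$ at polynomial cost for unary numbers, (2) that for binary numbers every
elimination by added valid axioms has worst-case size $2^{\Omega(\sqrt N)}$, and
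(3) that for propositional instances of the rule the dependence on $n$ is
quadratic, up to logarithmic factors, on problems of size $O(\log^2 n)$. The exact
exponent of $n$ for arbitrary valid axioms remains open between $1/7$ and $2$.
Theorem~\ref{thm:lower} also needs the general axiom: if $G=\top$ and $E$ is
unsatisfiable, then $\neg E$ is itself a valid axiom that decouples the problem.

\begin{thebibliography}{FMP+12}

\bibitem[Bas93]{Bas93} H.~Bass. Covering theory for graphs of groups.
\emph{J. Pure Appl. Algebra} 89, 1993.

\bibitem[BFPS14]{BFPS} G.~Braun, S.~Fiorini, S.~Pokutta and D.~Steurer.
Approximation limits of linear programs (beyond hierarchies). arXiv:1204.0957,
version of May 2014.

\bibitem[CDR98]{CDR98} D.~Calvanese, G.~De~Giacomo and R.~Rosati. A note on
encoding inverse roles and functional restrictions in $\mathcal{ALC}$ knowledge
bases. In \emph{Proc. DL}, 1998.

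\bibitem[DG96]{DG96} G.~De~Giacomo. Eliminating ``converse'' from Converse PDL.
\emph{J. Logic Lang. Inf.} 5, 1996.

\bibitem[DHW07]{DHW07} Y.~Ding, V.~Haarslev and J.~Wu. A new mapping from
$\mathcal{ALCI}$ to $\mathcal{ALC}$. In \emph{Proc. DL}, CEUR-WS 250, 2007.

\bibitem[Din07]{Din07} Y.~Ding. An ExpTime procedure for description logic
$\ALCQI$ (draft). arXiv:cs/0703051, 2007.

\bibitem[DR82]{DR82} A.~G.~D'yachkov and V.~V.~Rykov. Bounds on the length of
disjunctive codes. \emph{Probl. Peredachi Inf.} 18(3), 1982.

\bibitem[FMP+12]{FMP12} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R.~Tiwary and
R.~de~Wolf. Linear vs.\ semidefinite extended formulations: exponential separation
and strong lower bounds. In \emph{Proc. STOC}, 2012.

\bibitem[Kaz04]{Kaz04} Y.~Kazakov. A polynomial translation from the two-variable
guarded fragment with number restrictions to the guarded fragment. In
\emph{Proc. JELIA}, 2004.

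\bibitem[KS64]{KS64} W.~H.~Kautz and R.~C.~Singleton. Nonrandom binary
superimposed codes. \emph{IEEE Trans. Inf. Theory} 10, 1964.

\bibitem[KW15]{KW15} V.~Kaibel and S.~Weltge. A short proof that the extension
complexity of the correlation polytope grows exponentially. \emph{Discrete
Comput. Geom.} 53, 2015. arXiv:1307.3543.

\bibitem[Ngu12]{Ngu12} L.~A.~Nguyen. ExpTime tableaux for the description logic
$\mathcal{SHIQ}$ based on global state caching and integer linear feasibility
checking. arXiv:1205.5838, 2012.

\bibitem[Raz92]{Raz92} A.~A.~Razborov. On the distributional complexity of
disjointness. \emph{Theoret. Comput. Sci.} 106(2), 1992.

\bibitem[Rot51]{Rot51} K.~F.~Roth. On a problem of Heilbronn. \emph{J. London
Math. Soc.} 26, 1951.

\bibitem[Tob01]{Tob01} S.~Tobies. \emph{Complexity Results and Practical
Algorithms for Logics in Knowledge Representation}. PhD thesis, RWTH Aachen, 2001.
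arXiv:cs/0106031.

\end{thebibliography}

\end{document}
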